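\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Edge moderate deviations for Wigner matrices]{Edge moderate deviations for Wigner matrices\\ with $4+\eps$ moments: a tail criterion and a transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

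\begin{abstract}
We consider Wigner matrices with a finite moment of order larger than four, whose off-diagonal entries match only two moments of the GOE or GUE. We count the eigenvalues in a half-line to which the semicircle law assigns $\mu$ of them, $1\ll\mu\ll n$. For speeds $a_n^2=\mu^{o(1)}$, and under a mild condition on the diagonal, the Gaussian moderate deviation principle is shown to hold if and only if $a_n\ll\Lambda_n\sqrt{\log\mu}$. Here $\Lambda_n\ge\log n$ is an explicit parameter of the off-diagonal tail. If the logarithm of this tail is slowly varying, as for polynomial tails, and the diagonal tail is no heavier, we find the rate function at the threshold: it is quadratic up to a point and linear afterwards. The same results hold for the $i$th largest eigenvalue, $1\ll i\ll n$. The proof uses a martingale along the principal minors and no comparison with a Gaussian ensemble.
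\end{abstract}

\maketitle

\section{Introduction}

D\"oring and Eichelsbacher \cite{DE2} proved a moderate deviation principle (MDP) for the number of eigenvalues of a Hermitian Wigner matrix near the edge of the spectrum, and for individual eigenvalues in that region. Their entries have sufficiently many finite moments, the first four of which are Gaussian. In this paper we remove the matching condition, enlarge the range of speeds, and find out when and how the principle breaks down.

Let $M_n=(Z_{ab})_{1\le a,b\le n}$ be a Hermitian matrix whose entries on and above the diagonal are independent. Those above the diagonal are copies of $Z$, and those on the diagonal are copies of a real variable $Z'$. Throughout we assume that
\begin{equation}\label{model}
\E Z=\E Z'=0,\qquad \E|Z|^2=1,\qquad \E|Z|^p+\E|Z'|^p<\infty\quad\text{for some }p>4,
\end{equation}
and that either $Z$ is real ($\beta=1$) or $\E Z^2=0$ ($\beta=2$). The Gaussian orthogonal and unitary ensembles (GOE, GUE) are examples. Put $W_n=M_n/\sqrt n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For a Hermitian matrix $A$ let $N_y(A)$ be the number of its eigenvalues in $[y,\infty)$. The semicircle density is $\varrho_{sc}(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. We consider $y=y_n$ such that
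\begin{equation}\label{edge}
\mu=\mu_n:=n\int_{y}^\infty\varrho_{sc}(x)\,dx\qquad\text{satisfies}\qquad 1\ll\mu\ll n .
\end{equation}
Equivalently, $y\to2^-$ and $n(2-y)^{3/2}\to\infty$. Here $a\ll b$ means $a/b\to0$.

The natural scale of the fluctuations is
$$
\sigma_n=\Bigl(\frac{\log\mu}{\beta\pi^2}\Bigr)^{1/2}.
$$
Gustavsson \cite{Gus} proved the central limit theorem on this scale for the GUE, and O'Rourke \cite{OR} treated the GOE. The Four Moment Theorem of Tao and Vu \cite{TV} carries such results over to matrices with four matching moments; see also \cite{DV}. For light-tailed entries the matching condition in the central limit theorem was later removed, by Bourgade and Mody \cite{BM} and Landon and Sosoe \cite{LS} in the bulk, and by Bourgade \cite{Bou} near the edge. Our subject is deviations of an order larger than $\sigma_n$.

Section \ref{sec:global} states the results for the counting function, and Section \ref{sec:local} those for individual eigenvalues. Section \ref{sec:minor} contains the main estimate. The proofs are completed in Sections \ref{sec:univ} and \ref{sec:heavy}. The letters $c,C$ denote positive constants which do not depend on $n$, and all estimates are for large $n$.

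\section{Global moderate deviations near the edge}\label{sec:global}

Real random variables $X_n$ satisfy the MDP with speed $s_n\to\infty$ and rate function $I$ if $\limsup s_n^{-1}\log\P(X_n\in F)\le-\inf_FI$ for closed $F$ and $\liminf s_n^{-1}\log\P(X_n\in O)\ge-\inf_OI$ for open $O$. Our rate functions vanish at $0$, and on each side of $0$ they are either infinite, or continuous, strictly monotone and unbounded. For such $I$ the MDP is equivalent to
\begin{equation}\label{tails}
s_n^{-1}\log\P(X_n\ge x)\to-I(x),\qquad s_n^{-1}\log\P(X_n\le-x)\to-I(-x)\qquad(x>0).
\end{equation}

The theorem of \cite{DE2} is the MDP for the centred counting function divided by $a_n\sigma_n$, with speed $a_n^2$ and rate function $x^2/2$, in the range $1\ll a_n\ll\sqrt{\log\mu}$. The bulk was treated in \cite{DE1}, and unitary invariant ensembles in \cite{Zha}. Since the Four Moment Theorem has an additive error $n^{-c}$, it gives no information on smaller probabilities. Without matching moments, Bourgade, Lopatto and Zeitouni \cite{BLZ} obtained optimal rigidity in the bulk, that is, control of deviations of order $\log n$, and Erd\H os and Xu \cite{EX} treated polynomially small tail probabilities of the largest eigenvalue. Both works require all moments. In the opposite direction, atypically large entries are known to govern the large deviations of the spectral measure \cite{BC} and of the largest eigenvalue \cite{Aug} when the tails are stretched exponential. They also decide whether the Tracy--Widom law holds \cite{LY}. Our results describe the competition between this mechanism and the Gaussian one.

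We measure the tails of the entries by
\begin{align*}
\Lambda_n&=\sup\bigl\{t\ge0:\ \E\exp\bigl(t\min(|Z|^2/n,1)\bigr)\le2\bigr\},\\
\Lambda_n'&=\sup\bigl\{t\ge0:\ \E\exp\bigl(t\min(|Z'|/\sqrt n,1)\bigr)\le2\bigr\},\qquad \Lambda_n^*=\min(\Lambda_n,\Lambda_n').
\end{align*}
Thus $n/\Lambda_n$ is the squared sub-Gaussian norm of $\min(|Z|,\sqrt n)$. Since $e^{tx}\le1+xe^t$ for $0\le x\le1$, we always have
\begin{equation}\label{Lambdalog}
\Lambda_n\ge\log n,\qquad\Lambda_n'\ge\tfrac12\log n-C .
\end{equation}
If $\E\exp(|Z'|^\gamma)<\infty$ for some $\gamma\in(0,1]$, then $\Lambda_n'\ge cn^{\gamma/2}$, because $\min(x,1)\le x^\gamma$.

Fix $\delta=\min\bigl(\frac1{10},\frac{p-4}{2p+4}\bigr)$. We call a sequence $k=k_n$ \emph{admissible} if
\begin{equation}\label{adm}
\sqrt{\log\mu}\ll k\ll\mu,\qquad k\le(n/\mu)^{\delta/300}\,n^{o(1)} .
\end{equation}
The second condition holds whenever $k=n^{o(1)}$. We put
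$$
L=\log\frac\mu k,\qquad \theta=\frac{\beta\pi^2k}{L},\qquad s=k\theta,\qquad X_n=\frac{N_y(W_n)-\mu}{k}.
$$
Both $L$ and $s$ tend to infinity.

\begin{theorem}\label{thm:main}
Assume \eqref{model} and \eqref{edge}, and let $k$ be admissible.
\begin{enumerate}
\item[(a)] If $\theta\ll\Lambda_n^*$, then $(X_n)_n$ satisfies the MDP with speed $s$ and rate function $x^2/2$.
\item[(b)] If this MDP holds, then $\theta\ll\Lambda_n$. More precisely, along any subsequence on which $\Lambda_n\le C_0\theta$,
$$\liminf s^{-1}\log\P(X_n\ge x)\ge-25C_0(x+1)\qquad(x>0).$$
\item[(c)] If only $(\mu/n)^{1/3}\theta\ll\Lambda_n^*$, then still $s^{-1}\log\P(X_n\le-x)\to-x^2/2$ for all $x>0$. When $\mu\le n^{1-c}$ for some $c>0$, this applies to every admissible $k$.
\end{enumerate}
\end{theorem}

If $k=a_n\sigma_n$ with $1\ll a_n=\mu^{o(1)}$, then $k$ is admissible, $\theta\sim a_n/\sigma_n$ and $s\sim a_n^2$. In the normalization of \cite{DE2} we therefore obtain:

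\begin{corollary}\label{cor}
Assume \eqref{model} and \eqref{edge}, and let $a_n\to\infty$ with $\log a_n=o(\log\mu)$. Suppose that $a_n\ll\Lambda_n'\sqrt{\log\mu}$, which is automatic if $\E\exp(|Z'|^\gamma)<\infty$ for some $\gamma>0$. Then $(N_y(W_n)-\mu)/(a_n\sigma_n)$ satisfies the MDP with speed $a_n^2$ and rate function $x^2/2$ if and only if
$$a_n\ll\Lambda_n\sqrt{\log\mu}.$$
In particular, by \eqref{Lambdalog}, the MDP holds under \eqref{model} and \eqref{edge} alone whenever $1\ll a_n\ll\log n\,\sqrt{\log\mu}$ and $\log a_n=o(\log\mu)$.
\end{corollary}

The restriction $\log a_n=o(\log\mu)$ cannot be omitted, even for the GUE. If $\mu=\sqrt n$ and $k$ is a small power of $n$, Theorem \ref{thm:main} applies and $s/a_n^2\not\to1$. A logarithm of the type $\log(\mu/k)$ is familiar from Coulomb gas computations for the Gaussian ensembles \cite{MNSV}.

The next theorem describes what replaces the Gaussian rate function.

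\begin{theorem}\label{thm:trans}
Assume \eqref{model} and \eqref{edge}. Suppose that $\psi(t)=-\log\P(|Z|>t)$ is finite and slowly varying at infinity, and that $\P(|Z'|>t)\le C\,\P(|Z|>t/C)$ for all $t>0$. Put $\Psi_n=\psi(\sqrt n)-2\log n$. Let $k=n^{o(1)}$ be admissible and suppose that $\Psi_n/\theta\to\tau\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $\tau>0$, then $(X_n)_n$ satisfies the MDP with speed $s$ and rate function
$$
I_\tau(x)=\begin{cases}x^2/2,&x\le\tau,\\ \tau x-\tau^2/2,&x>\tau.\end{cases}
$$
\item[(b)] If $\tau=0$, then $(X_n)_n$ satisfies the MDP with speed $k\Psi_n$ and rate function equal to $x$ for $x\ge0$ and to $+\infty$ for $x<0$.
\end{enumerate}
\end{theorem}

For example, if $\P(|Z|>t)=t^{-\alpha+o(1)}$ with $\alpha>4$, then $\Psi_n\sim(\alpha/2-2)\log n$. If $\mu$ is a power of $n$, an excess of eigenvalues has Gaussian cost up to the size
$$\frac{\alpha-4}{2\beta\pi^2}\,\log n\,\log\mu ,$$
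at which the logarithm of the probability is of order $-\log^3n$. Each further eigenvalue is supplied by one large entry.

\begin{remark}
In \cite{DE2} the counting function is centred at $\frac2{3\pi}n(2-y)^{3/2}$. This differs from $\mu$ by a quantity of exact order $n(2-y)^{5/2}\asymp\mu^{5/3}n^{-2/3}$. It may therefore replace $\mu$ in the MDP precisely when $\mu^{5/3}n^{-2/3}\ll k$, for instance when $\mu=O(n^{2/5})$.
\end{remark}

\section{Local moderate deviations near the edge}\label{sec:local}

As in \cite{Gus,DE2}, we pass to individual eigenvalues by means of the equivalence of $\lambda_{n-i}\ge y$ and $N_y(W_n)\ge i+1$. Let $1\ll i\ll n$ and define $\gamma_i$ by $n\int_{\gamma_i}^\infty\varrho_{sc}=i$. Let $k$ be admissible for $\mu=i$, and put
$$
X_{n,i}=\frac{n\varrho_{sc}(\gamma_i)}{k}\,(\lambda_{n-i}-\gamma_i).
$$
Fix $x\ne0$ and take $y=\gamma_i+xk/(n\varrho_{sc}(\gamma_i))$. Since $k\ll i$, we have $|y-\gamma_i|\ll2-\gamma_i$. Hence the value of $\mu$ belonging to $y$ is $i-xk(1+o(1))$. The sequence $k$ is admissible for it, and $L,\theta,s$ change only by factors $1+o(1)$. With $X_n$ formed at this $y$,
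$$\{X_{n,i}\ge x\}=\{X_n\ge x_n\}\qquad\text{for a deterministic sequence }x_n\to x .$$
The tail limits and bounds of Section \ref{sec:global} are continuous in $x\neq0$, so they carry over to $X_{n,i}$. By \eqref{tails} we obtain:

\begin{theorem}
Assume \eqref{model} and let $1\ll i\ll n$. Theorem \ref{thm:main}, Corollary \ref{cor} and Theorem \ref{thm:trans} remain true, under their respective hypotheses with $\mu=i$, when $N_y(W_n)-\mu$ is replaced by $n\varrho_{sc}(\gamma_i)(\lambda_{n-i}-\gamma_i)$.
\end{theorem}

\section{Moderate deviations along the minor process}\label{sec:minor}

Let $k$ be admissible. An event is called \emph{negligible} if $s^{-1}$ times the logarithm of its probability tends to $-\infty$. For a Hermitian matrix $B$ with eigenvalues $b_j$ put
$$
\Delta(B)=\Bigl|\sum_j\frac{b_j}{1+b_j^2}\Bigr|+\sum_j\min(b_j^2,1).
$$
Let $R=\lceil k^2\rceil$ and let $B$ be a deterministic Hermitian $R\times R$ matrix, real if $\beta=1$. We define $W[B]$ by conditioning every entry of $W_n$ to have modulus at most $n^{-\delta}$, and then replacing a prescribed $R\times R$ principal submatrix by $B$. Later this block will hold all the large entries.

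\begin{proposition}\label{prop}
Suppose that $B=B_n$ has no eigenvalue in $(2/3,3/2)$ and that $(\mu/n)^{1/3}\Delta(B)\ll k$. Then $\bigl(N_y(W[B])-\mu-N_1(B)\bigr)/k$ satisfies the MDP with speed $s$ and rate function $x^2/2$.
\end{proposition}

For the proof we start from $B$ and add one row and column at a time, moving the spectral parameter so that the logarithm of the characteristic polynomial is nearly a martingale. Martingale decompositions by rows are classical \cite{BS}. Moving the spectral parameter is a discrete version of the method of characteristics, used for matrix evolutions in continuous time in \cite{HL,SW}.

\subsection{The characteristic}
Let $T=n^{1/2-\delta}$. By the choice of $\delta$ we have $T^{-p}\le n^{-2-2\delta}$, so
\begin{equation}\label{trunc}
\E\bigl[|Z|^j;|Z|>T\bigr]+\E\bigl[|Z'|^j;|Z'|>T\bigr]\le Cn^{j/2-2-2\delta},\qquad j=0,1,2.
\end{equation}
Relabel the indices so that $B$ is the upper left corner. Subtract from the other entries their means, which are $O(n^{-2})$. Then divide the whole matrix by the standard deviation $1+O(1/n)$ of the conditioned $Z$. Outside the corner, the resulting matrix $K$ has independent centred entries, up to symmetry, with
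\begin{equation}\label{K}
|K_{ab}|\le2n^{-\delta},\qquad\E|K_{ab}|^4\le Cn^{-2},\qquad\E|K_{ab}|^2=n^{-1}\quad(a\ne b),
\end{equation}
and $|\E K_{ab}^2|\le Cn^{-2}$ for $a\ne b$ if $\beta=2$. By Weyl's inequality,
\begin{equation}\label{weyl}
N_{y+C/n}(K)\le N_y(W[B])\le N_{y-C/n}(K).
\end{equation}
We call the corner of $K$ again $B$. It has no eigenvalue in $(0.7,1.4)$, the number $N_1(B)$ is unchanged, and $\Delta(B)$ has changed by $o(1)$. Let $K_m$ be the upper left $m\times m$ block of $K$.

Choose $\eps=\eps_n\to0$ with $\eps\ge L^{-1/10}$ and $(\mu/n)^{1/3}(\Delta(B)+1)\le\eps^4k$, and put
$$
D_1=\eps^3k,\qquad D_2=\eps^2k,\qquad z=y+\frac{\ii\,\eps k}{n\sqrt{2-y}} .
$$
Define $u$ by $u+1/u=z$ and $|u|<1$, and let $\varphi=-\im u>0$. Since $(1-u)^2=u(z-2)$ and $\im z\ll2-y$, we have $|1-u|\sim\varphi\sim\sqrt{2-y}\asymp(\mu/n)^{1/3}$. For $R\le m\le n$ put
$$
z_m(v)=\frac1v+\frac mnv,\qquad d_m=\frac n{|u|^2}-m,\qquad\tilde d_m=\frac n{u^2}-m=-nz_m'(u),
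$$
$$
\eta_m=\im z_m(u)=\frac{\varphi d_m}n,\qquad\rho_m=\min\Bigl(\varphi,\frac{d_m}n\Bigr),\qquad g_m=\min\Bigl(1,\frac{n\varphi}{d_m}\Bigr)^{1/2},\qquad\ell=\varphi^2d_n .
$$
Then $z_n(u)=z$. Using $k\ge\sqrt L$ we find
\begin{equation}\label{par1}
\ell\sim\eps k,\qquad\log(n\varphi/d_n)\sim L,\qquad\theta\ll\ell,\qquad\eps D_1\to\infty,\qquad D_1^2\ge csL^{2/5}.
\end{equation}
We often omit the index $m$. The following relations come directly from the definitions and from $1\ll d_n\le n\varphi$, $d\le2n$ and $|\im\tilde d\,|\asymp n\varphi$:
\begin{equation}\label{par2}
\begin{gathered}
d\le|\tilde d|\asymp d+n\varphi,\qquad\Bigl|\frac1d-\frac1{\tilde d}\Bigr|\le\frac{Cg^2}d,\qquad\rho\,|z_m'(u)|\asymp\eta,\\
\rho^2\le g^2\eta,\qquad\rho\le\varphi\le2g^2,\qquad\frac{\ell}{(\varphi d)^2}=\frac{d_n}{d^2}\le\frac{g^2}d,\qquad n\eta=\varphi d\ge\frac\ell\varphi .
\end{gathered}
\end{equation}
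Treating the terms with $d_l\le n\varphi$ and $d_l>n\varphi$ separately, we also get
\begin{equation}\label{sum}
\sum_{l=R+1}^m\frac{\rho_m}{\rho_l}\,\frac{g_l}{d_l}\le\sum_{l\le m}\frac{d_m}{d_l^2}+\sum_{d_l>n\varphi}\frac{(n\varphi)^{1/2}}{d_l^{3/2}}\le C .
\end{equation}
Finally let $r=k^2\log n$ and $\Gamma=r^{10}$. By \eqref{adm}, $\Gamma\le\varphi^{-\delta/5}n^{o(1)}\le n^{\delta/10}$. We claim that
\begin{equation}\label{L0}
L_0:=1+\log_+\frac{\Gamma}{\varphi d_n}\ll\min(L,k).
\end{equation}
This is clear if $\Gamma\le\varphi d_n$. Otherwise $\varphi^{-1}\le\Gamma\le\varphi^{-\delta/5}n^{o(1)}$, so that $\varphi^{-1}$, $\Gamma$ and $k$ are $n^{o(1)}$. Then $L\sim\log n\gg\log\Gamma$. Also $k^2\ge\log n$, which gives $\log\Gamma=O(\log k)$.

With principal logarithms, define
\begin{align*}
F_m(v)&=\Tr\log(z_m(v)-K_m)+m\log v-\frac{m(m+1)}{2n}v^2,\\
\mathcal E_m(v)&=\Tr(z_m(v)-K_m)^{-1}-mv .
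\end{align*}
Let $\mathcal H_m$ be the event that $\rho_m|F_m'(u)|\le D_1$ and $\rho_m^2|F_m''(u)|\le D_2$. Differentiation gives $F_m'=z_m'\mathcal E_m-mv/n$ and $F_m''=z_m''\mathcal E_m+z_m'\mathcal E_m'-m/n$. Hence, by \eqref{par2},
\begin{equation}\label{Ebound}
\eta_m|\mathcal E_m(u)|\le CD_1,\qquad\eta_m\rho_m|\mathcal E_m'(u)|\le CD_2\qquad\text{on }\mathcal H_m .
\end{equation}

\begin{lemma}\label{lem:ends}
{\rm(a)} $|\im F_R(u)-\pi N_1(B)|+\rho_R|F_R'(u)|+\rho_R^2|F_R''(u)|\le C\eps D_1$.

{\rm(b)} On $\mathcal H_n$ we have $N_y(W[B])-\mu=\pi^{-1}\im F_n(u)+O(\ell)$.
\end{lemma}

\begin{proof}
(a) For $v$ on the segment from $1$ to $u$,
$$F_R'(v)=\sum_j\frac{2Rv/n-b_j}{1+Rv^2/n-vb_j}-\frac{R(R+1)}nv .$$
By the gap in the spectrum of $B$, the denominators have modulus at least $c(1+|b_j|)$. So the $j$th summand is $-b_j/(1+b_j^2)+O(\min(b_j^2,1)+R/n)$, and its derivative is $O(\min(b_j^2,1)+R/n)$. Thus $|F_R'|+|F_R''|\le C(\Delta(B)+1)$ on the segment. As $v\to1$ along it, $z_R(v)$ tends to $1+R/n$ from the upper half-plane, so $\im F_R(v)\to\pi N_1(B)$. The claim follows from $\varphi(\Delta(B)+1)\le C\eps D_1$.

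(b) Let $\eta=\eta_n$ and $|y'-y|\le\eta$. Expanding in $\eta/(x-y)$ shows that, for all $x\in\R$,
$$
\Bigl|\one_{\{x\ge y'\}}-\frac1\pi\arg(z-x)+\frac\eta\pi\re\frac1{z-x}\Bigr|\le C\eta\Bigl|\im\frac1{z-x}\Bigr| .
$$
Sum this over the eigenvalues of $K$. Also integrate it, with $y'=y$, against $n\varrho_{sc}$, using $\int(z-x)^{-1}\varrho_{sc}\,dx=u$ and $\int\log(z-x)\varrho_{sc}\,dx=u^2/2-\log u$. Subtraction gives
$$N_{y'}(K)-\mu=\pi^{-1}\im F_n(u)+O(1+\eta|\mathcal E_n(u)|+n\eta\varphi).$$
The error is $O(\ell)$ by \eqref{Ebound}. Since $n\eta\to\infty$, we conclude by \eqref{weyl}.
\end{proof}

\subsection{Quadratic forms and resolvent entries}
For a matrix $A$ we write $\|A\|$ for the operator norm, $\|A\|_2$ for the Hilbert--Schmidt norm, $\|A\|_{\rm row}$ for the largest Euclidean norm of a row or column, and $\|A\|_{\max}$ for the largest modulus of an entry. We use the following case of \cite[Theorem 3.3]{GLZ}.

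\begin{theorem}[Gin\'e, Lata\l a and Zinn]\label{thm:GLZ}
Let $h,h'$ be independent vectors with independent centred coordinates of variance at most $1/n$ and modulus at most $2n^{-\delta}$. For a deterministic matrix $A$ and $x\ge1$, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{GLZ}
|h^*Ah'|\le C\Bigl(\frac{\sqrt x\,\|A\|_2}n+\frac{x\|A\|}n+\frac{x^{3/2}\|A\|_{\rm row}}{n^{1/2+\delta}}+\frac{x^2\|A\|_{\max}}{n^{2\delta}}\Bigr).
\end{equation}
\end{theorem}

If the coordinates of $h$ satisfy \eqref{K}, the same bound holds for $h^*Ah-n^{-1}\Tr A$. For the diagonal part this is Bernstein's inequality. The tails of the off-diagonal part are bounded, up to universal constants, by those of its decoupled version \cite{PM}.

A resolvent $Q$ at a point with imaginary part $t>0$ satisfies the Ward identity $t|Q|^2=-\im Q$. Consequently
\begin{equation}\label{ward}
\|Q\|_{\rm row}^2\le\|Q\|_{\max}/t,\qquad t\|Q^2\|_{\max}\le\|Q\|_{\max},\qquad t^2\|Q^3\|_{\max}\le\|Q\|_{\max}.
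\end{equation}
The next lemma adapts the usual proof of the weak local semicircle law \cite{EYY,HKM} to the presence of the corner.

\begin{lemma}\label{lem:entries}
There is a constant $C_1$ such that, outside a negligible event, for all $R<m\le n$,
\begin{equation}\label{entries}
\|(z_m(u)-K_{m-1})^{-1}\|_{\max}\le C_1\bigl(1+\Gamma/(\varphi d_m)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$ and put $\varsigma=m/n$. All errors below are uniform in $m$. For $\Gamma/n\le t\le1$ let $\hat z=\re z_m(u)+\ii t$, so that $\re\hat z=1+\varsigma+o(1)$. Let $Q$ and $Q^{(a)}$, for $a<m$, be the resolvents $(\hat z-\cdot)^{-1}$ of the principal submatrices of $K$ indexed by $J=\{R+1,\dots,m-1\}$ and by $J\setminus\{a\}$. Thus $Q^{(a)}=Q$ for $a\le R$. Put
$$h_a=(K_{ba})_{b\in J\setminus\{a\}},\qquad\zeta=\hat z-n^{-1}\Tr Q,\qquad\Phi(t)=\max\bigl(1,\max_{a<m}\|Q^{(a)}\|_{\max}\bigr).$$
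The vector $h_a$ is independent of $Q^{(a)}$. Apply \eqref{GLZ} with $x=r$, Bernstein's inequality and \eqref{ward}. With probability at least $1-n^Ce^{-r}$, all the quantities
\begin{equation}\label{small}
h_a^*Q^{(a)}h_a-n^{-1}\Tr Q^{(a)},\quad(Q^{(a)}h_a)_b,\quad(h_a^*Q^{(a)})_b,\quad h_a^*Qh_{a'}\ \ (a,a'\le R,\ a\ne a')
\end{equation}
are then $O(r^{-3}\Phi(t))$. This holds for all $t$ simultaneously, because these quantities and $\Phi$ are $n^C$-Lipschitz in $t$. The union over $m$ of the exceptional events is negligible, and we work outside it.

Suppose that $\Phi(t)\le4$. For $a\in J$ we use the identities
$$
\frac1{Q_{aa}}=\hat z-K_{aa}-h_a^*Q^{(a)}h_a,\qquad Q_{ba}=Q_{aa}(Q^{(a)}h_a)_b,\qquad Q^{(a)}_{bb'}=Q_{bb'}-\frac{Q_{ba}Q_{ab'}}{Q_{aa}} .
$$
They show that $1/5\le|\zeta|\le C$, and that $Q$ and all $Q^{(a)}$ differ entrywise by $o(1)$ from $\zeta^{-1}$ times the identity. (If $J$ is empty, then simply $\zeta=\hat z$.) Therefore
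\begin{equation}\label{sc}
\Phi(t)\le\max(1,|\zeta|^{-1})+o(1),\qquad\hat z=\zeta+\varsigma/\zeta+o(1).
\end{equation}
Let $b_0=0.9$ if $\varsigma\le0.85$, and $b_0=0.8$ otherwise. We claim that \eqref{sc} excludes $|\zeta|=b_0$. Taking real parts gives $(|\zeta|-1)(|\zeta|-\varsigma)\ge-o(1)$, which settles the first case. In the second case $|\zeta|=0.8$ would give $t+o(1)=(1-\varsigma/0.64)\im\zeta\le0$, so $t=o(1)$. Then $(\zeta-1)(\zeta-\varsigma)=o(1)$, which is impossible.

At $t=1$ we have $\Phi=1$ and $|\zeta|\ge\im\zeta\ge1$. By continuity, $|\zeta|>b_0$ and $\Phi\le2$ for all $t\in[\Gamma/n,1]$.

Now take $t=\max(\eta_m,\Gamma/n)=o(1)$. Then $(\zeta-1)(\zeta-\varsigma)=o(1)$, so $\zeta$ is within $o(1)$ of $[0.8,1]$ and stays away from the spectrum of $B$. Let $V$ be the matrix with columns $h_1,\dots,h_R$. By \eqref{small}, $\hat z-B-V^*QV$ differs from $\zeta-B$ by $O(Rr^{-3})=o(1)$ in norm. Its inverse $\Sigma$ is therefore bounded. The blocks of $(\hat z-K_{m-1})^{-1}$ are $\Sigma$, $\Sigma V^*Q$, $QV\Sigma$ and $Q+QV\Sigma V^*Q$, and by \eqref{small} their entries are bounded. Finally, the second bound in \eqref{ward} shows that $t\|(\hat z-K_{m-1})^{-1}\|_{\max}$ is nondecreasing in $t>0$. This gives \eqref{entries}.
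\end{proof}

\subsection{Adding one row}
Fix $m>R$. In this subsection $\P_m$, $\E_m$ and $\V_m$ are the probability, expectation and variance given $K_{m-1}$. Constants do not depend on $m$ or $K_{m-1}$. For $(\varphi d)^{-1}\le\sigma\le1$ we call a random variable $\omega$ \emph{$\sigma$-regular} if $|\omega|\le n^C$, $\E_m|\omega|^2\le C\sigma^2$, and
$$
\P_m(|\omega|>t)\le C\exp\bigl(-c\min(t^2/\sigma^2,\ t\varphi d,\ n^{\delta/5})\bigr)\qquad\text{for }t\ge Cn^{-\delta/2}.
$$
Sums of boundedly many $\sigma$-regular variables are $\sigma$-regular. Integration gives
\begin{equation}\label{third}
\E_m|\omega|^3\le C\sigma^2(\sigma+n^{-\delta/2}).
\end{equation}

\begin{lemma}\label{lem:laplace}
Let $\xi$ be real, with $|\xi|\le C\min(1,|\omega|)$ for a $\sigma$-regular $\omega$. For $|\lambda|\le\ell$,
$$
\Bigl|\log\E_me^{\lambda(\xi-\E_m\xi)}-\frac{\lambda^2}2\V_m\xi\Bigr|\le C\lambda^2\sigma^2\min\bigl(1,\ell\sigma+\ell n^{-\delta/2}\bigr).
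$$
\end{lemma}

\begin{proof}
The variable $\tilde\xi=\xi-\E_m\xi$ is bounded and $\sigma$-regular. Since $\ell\ll\varphi d$ and $\ell\ll n^{\delta/5}$, for $Cn^{-\delta/2}\le t\le C$ we have
$$e^{|\lambda|t}\,\P_m(|\tilde\xi|>t)\le Ce^{|\lambda|t-ct^2/\sigma^2}+Ce^{-ct\varphi d}+Ce^{-cn^{\delta/5}} .$$
For smaller $t$ we have $|\lambda|t=o(1)$. If $|\lambda|\sigma\ge1$, integration gives $1\le\E_me^{\lambda\tilde\xi}\le Ce^{C\lambda^2\sigma^2}$, which suffices. If $|\lambda|\sigma\le1$, it gives $\E_m|\tilde\xi|^3e^{|\lambda\tilde\xi|}\le C\sigma^2(\sigma+n^{-\delta/2})$, and we apply Taylor's formula.
\end{proof}

We call step $m$ \emph{good} if $\mathcal H_{m-1}$ and \eqref{entries} hold. This depends only on $K_{m-1}$. Put
$$
\xi_{0,m}=\im(F_m-F_{m-1})(u),\qquad\xi_{j,m}=\rho_m^j(F_m-F_{m-1})^{(j)}(u)\quad(j=1,2),
$$
and define the deterministic nonnegative numbers
$$
V_m=\frac1\beta\Bigl(\frac1d-\re\frac1{\tilde d}\Bigr),\qquad
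\kappa_m=\frac1n+\frac{d_n}{d^2}+\frac{\one_{\{\varphi d<\Gamma\}}+\min(1,\ell d^{-1/2}+\ell n^{-\delta/2})}d .
$$

\begin{lemma}\label{lem:step}
Let step $m$ be good and $|\lambda|\le\ell$. If $\xi$ is the real or imaginary part of $\xi_{j,m}$, $j=1,2$, then
\begin{equation}\label{step12}
|\E_m\xi|\le C\eps D_j\,g/d,\qquad\log\E_me^{\lambda(\xi-\E_m\xi)}\le C\lambda^2g^2/d .
\end{equation}
Moreover,
\begin{equation}\label{step0}
\Bigl|\log\E_me^{\lambda\xi_{0,m}}-\frac{\lambda^2}2V_m\Bigr|\le C\lambda^2\kappa_m+C|\lambda|\Bigl(\kappa_m+\Bigl|\im\frac1{\tilde d}\Bigr|+\frac{D_1^2}{(\varphi d)^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The increment.} By \eqref{par2} there is a disc $\mathcal D=\{|v-u|\le c\rho\}$ in the lower half-plane on which $z_m(v)$ and $z_{m-1}(v)$ stay within $\eta/2$ of $z_{m-1}(u)$. Let $h=(K_{am})_{a<m}$. For $v\in\mathcal D$ put $G(v)=(z_m(v)-K_{m-1})^{-1}$, $A(v)=vG(v)$, and
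$$
w=\frac1n\Tr A-\frac mnv^2,\qquad q=vK_{mm}+h^*Ah-\frac1n\Tr A,\qquad\chi=-\Tr\Bigl[\log\Bigl(1-\frac An\Bigr)+\frac An\Bigr].
$$
Moving the spectral parameter from $z_{m-1}$ to $z_m$ changes $\Tr\log(\cdot-K_{m-1})$ by $-\Tr\log(1-A/n)$. Adding the row and column then changes it by $\log S$, where the Schur complement $S=z_m-K_{mm}-h^*Gh$ lies in the upper half-plane. (The branches agree, as one sees by sending the spectral parameter to $\ii\infty$.) Since $vS=1-w-q$,
\begin{equation}\label{incr}
F_m-F_{m-1}=\log(1-w-q)+w+\chi\qquad\text{on }\mathcal D .
\end{equation}
Here the logarithm equals $\log S+\log v$. So it is analytic on $\mathcal D$ and its imaginary part lies in $(-\pi,\pi)$. Note that the term linear in $w$ cancels in \eqref{incr}.

For $j=0,1,2$ we write $A_j,w_j,q_j,\chi_j$ for $\rho^j$ times the $j$th derivative at $u$. From now on $G=G(u)$.

\emph{Traces.} By \eqref{Ebound}, the Ward identity and $D_1\ll\ell\le n\eta\varphi$, we have $\Tr|z_{m-1}(u)-K_{m-1}|^{-2}\le Cn\varphi/\eta$. The resolvent identity then gives
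$$nw(v)/v=\Tr G(v)-mv=\mathcal E_{m-1}(v)+O(1/\eta)\qquad\text{on }\mathcal D.$$
By \eqref{Ebound} and Cauchy's estimate,
\begin{equation}\label{w01}
|w_0|\le\frac{CD_1}{\varphi d}=o(1),\qquad|w_1|\le\frac{CD_2}{\varphi d}\le Cg .
\end{equation}
Taking the imaginary part and the derivative of $\Tr G(v)=mv+nw(v)/v$ at $u$, we get
\begin{equation}\label{traces}
\frac{\Tr|G|^2}{n^2}=\frac m{nd}+O\Bigl(\frac{d_n}{d^2}\Bigr),\qquad\frac{\Tr G^2}{n^2}=\frac m{n\tilde d}+O\Bigl(\frac{d_n}{d^2}\Bigr).
\end{equation}
Since $2\eta^2|G|^4=|G|^2-\re G^2$, relations \eqref{traces} and \eqref{par2} give $n^{-2}\eta^2\Tr|G|^4\le Cg^2/d$. Now
$$A_1=\rho G-u\rho z_m'G^2,\qquad A_2=-\rho^2(2z_m'+uz_m'')G^2+2u(\rho z_m')^2G^3 .$$
Thus $A_0,A_1,A_2$ are linear combinations of $G,\eta G^2,\eta^2G^3$ with bounded coefficients, and
\begin{equation}\label{HS}
n^{-2}\|A_0\|_2^2\le C/d,\qquad n^{-2}\bigl(\|A_1\|_2^2+\|A_2\|_2^2\bigr)\le Cg^2/d .
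\end{equation}
The Cauchy--Schwarz inequality and $\|A_0\|/n\le1/(\varphi d)=o(1)$ yield
\begin{equation}\label{w2}
\begin{gathered}
|w_2|\le\frac Cn\bigl(\rho^2\Tr|G|^2+\eta^2\Tr|G|^3\bigr)+2\rho^2\le C\varphi g,\\
|\chi_1|+|\chi_2|\le\frac{Cg}d,\qquad\chi_0=\frac{\Tr A_0^2}{2n^2}+O\Bigl(\frac{d_n}{d^2}\Bigr).
\end{gathered}
\end{equation}

\emph{Regularity.} By \eqref{entries} and \eqref{ward} we have $\|A_j\|_{\max}\le C\Gamma$ and $\|A_j\|_{\rm row}^2\le Cn\Gamma$. So for $x\le n^{\delta/5}$ the last two terms of \eqref{GLZ} are $O(n^{-\delta/2})$. Also $\|A_j\|/n\le C/(\varphi d)$. With \eqref{HS} and \eqref{K} it follows that $q_0$ is $d^{-1/2}$-regular, and that $q_1,q_2$ are $gd^{-1/2}$-regular. All three are centred. In particular
$$\P_m(|q_0|>1/4)\le Ce^{-c\min(\varphi d,n^{\delta/5})}\le C(\varphi d)^{-2}\le Cg^2/d .$$
Hence $\omega=|q_1|+|q_2|+g|q_0|+\one_{\{|q_0|>1/4\}}$ is $gd^{-1/2}$-regular.

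\emph{Proof of \eqref{step12}.} Differentiating \eqref{incr} gives
\begin{align*}
\xi_{1,m}&=-\frac{q_1+w_1(w_0+q_0)}{1-w_0-q_0}+\chi_1,\\
\xi_{2,m}&=-\frac{q_2+w_2(w_0+q_0)}{1-w_0-q_0}-\frac{(w_1+q_1)^2}{(1-w_0-q_0)^2}+\chi_2 .
\end{align*}
Let $\xi_j^\circ$ be the value of $\xi_{j,m}$ at $q_0=q_1=q_2=0$. By \eqref{w01}, \eqref{w2} and \eqref{par2},
$$|\xi^\circ_1|\le C\Bigl(\frac{D_1D_2}\ell+1\Bigr)\frac gd,\qquad|\xi^\circ_2|\le C\Bigl(D_1+\frac{D_2^2}\ell+1\Bigr)\frac gd .$$
So $|\xi^\circ_j|\le C\eps D_jg/d$ by \eqref{par1}.

The logarithm in \eqref{incr} has bounded imaginary part on $\mathcal D$. By the Borel--Carath\'eodory inequality its $j$th derivative at $u$ is $O(\rho^{-j})$. Hence $|\xi_{j,m}|\le C$ for every value of the new row. There is a linear form $\mathcal L_j$ in $gq_0,q_1,q_2$, with bounded coefficients determined by $K_{m-1}$, such that
$$|\xi_{j,m}-\xi^\circ_j|\le C\min(1,\omega),\qquad|\xi_{j,m}-\xi^\circ_j-\mathcal L_j|\le C\omega(|q_0|+\omega).$$
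For $\omega<1$ this is Taylor's formula together with $|w_1|+|w_2|\le Cg$. For $\omega\ge1$ it follows from boundedness. Since $\E_m\mathcal L_j=0$ and $\E_m\omega(|q_0|+\omega)\le Cg/d$, we get the first bound in \eqref{step12}. The second follows from Lemma \ref{lem:laplace}.

\emph{Proof of \eqref{step0}.} Expanding the squares gives
$$
\Bigl|\E_mq_0^2-\frac{2\Tr A_0^2}{\beta n^2}\Bigr|+\Bigl|\E_m|q_0|^2-\frac{2\Tr|A_0|^2}{\beta n^2}\Bigr|\le\frac Cn+\frac C{n^2}\sum_a|G_{aa}|^2 .
$$
The last term is $O(1/n)$ if $\varphi d\ge\Gamma$, by \eqref{entries}, and it is always $O(1/d)$. We have $u^2m/n=1-u^2\tilde d/n$ and $|u|^2m/n=1-|u|^2d/n$. Hence \eqref{traces} and \eqref{w2} give
$$\E_mq_0^2=\frac2{\beta\tilde d}+O(\kappa_m),\qquad\E_m|q_0|^2=\frac2{\beta d}+O(\kappa_m),\qquad\chi_0=\frac1{2\tilde d}+O(\kappa_m).$$
Write $\xi_{0,m}=\xi^\circ_0+\xi$, where
$$\xi^\circ_0=\im(\log(1-w_0)+w_0+\chi_0)=\im\chi_0+O(|w_0|^2),$$
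and put $\hat q=q_0/(1-w_0)$. Using Taylor's formula for $|q_0|\le1/4$ and boundedness otherwise,
$$|\xi|\le C\min(1,|q_0|),\qquad\xi=-\im(\hat q+\hat q^2/2)+O(|q_0|^3),\qquad\xi^2=(\im\hat q)^2+O(|q_0|^3).$$
By \eqref{third} and \eqref{w01}, both $\E_m|q_0|^3$ and $|w_0|/d$ are $O(\kappa_m)$. Since $2(\im q_0)^2=|q_0|^2-\re q_0^2$, we obtain
$$
\E_m\xi_{0,m}=\Bigl(\frac12-\frac1\beta\Bigr)\im\frac1{\tilde d}+O\bigl(\kappa_m+|w_0|^2\bigr),\qquad\V_m\xi_{0,m}=V_m+O(\kappa_m).
$$
Now \eqref{step0} follows from Lemma \ref{lem:laplace} with $\sigma=d^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
We first show that all steps are good outside a negligible event. For $j=1,2$ consider the martingale
$$\mathcal M_{j,m}=\sum_{l=R+1}^m\rho_l^{-j}\bigl(\xi_{j,l}-\E_l\xi_{j,l}\bigr)\one_{\{\text{step $l$ is good}\}} .$$
The sequence $\rho_m$ decreases from $\varphi$ to $d_n/n$. By \eqref{par1} we can divide the indices into $O(L)$ intervals, on each of which it varies by a factor of at most $2$. Let $m'$ be the last index of such an interval. By \eqref{step12} and \eqref{sum}, the real and imaginary parts of $\rho_{m'}^j\mathcal M_{j,m'}$ have Laplace transforms at most $e^{C\lambda^2}$ for $|\lambda|\le\ell$. Doob's inequality with $\lambda=\pm cD_1$, summed over the intervals, gives
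$$\P\Bigl(\max_{j,m}\rho_m^j|\mathcal M_{j,m}|>D_1/2\Bigr)\le CLe^{-cD_1^2}.$$
By \eqref{par1} this event is negligible. We exclude it, as well as the event of Lemma \ref{lem:entries}.

By Lemma \ref{lem:ends}(a), $\mathcal H_R$ holds. If the steps $R+1,\dots,m$ are good, then Lemma \ref{lem:ends}(a), \eqref{step12} and \eqref{sum} give
$$\rho_m^j|F_m^{(j)}(u)|\le C\eps D_j+D_1/2\le D_j ,\qquad j=1,2.$$
So $\mathcal H_m$ holds, and the next step is good. By induction all steps are good and $\mathcal H_n$ holds.

Let $\Xi=\sum_{m>R}\hat\xi_m$, where $\hat\xi_m=\xi_{0,m}$ if step $m$ is good, and otherwise $\hat\xi_m$ is an independent $N(0,V_m)$ variable. By Lemma \ref{lem:ends}, outside a negligible event,
\begin{equation}\label{equiv}
N_y(W[B])-\mu-N_1(B)=\Xi/\pi+O(\eps k).
\end{equation}

We now sum \eqref{step0} over $m$. Since $\ell^2\le\Gamma$, we have $\sum\kappa_m\le CL_0$. Moreover
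$$\sum_m\Bigl|\im\frac1{\tilde d_m}\Bigr|\le\sum_m\frac{Cn\varphi}{(d_m+n\varphi)^2}\le C,\qquad\sum_m\frac{D_1^2}{(\varphi d_m)^2}\le\frac{CD_1^2}\ell\ll k .$$
By \eqref{par2}, the terms with $d_m>n\varphi$ contribute $O(1)$ to $\sum V_m$, and so do the numbers $1/\tilde d_m$ with $d_m\le n\varphi$. Thus $\beta\sum V_m=\log(n\varphi/d_n)+O(1)\sim L$.

Fix $t\in\R$ and take $\lambda=t\theta/\pi$, so that $|\lambda|\le\ell$. Successive conditioning and \eqref{L0} give
$$\log\E\exp\Bigl(ts\,\frac{\Xi}{\pi k}\Bigr)=\frac{t^2\theta^2L}{2\beta\pi^2}+o(\theta^2L+\theta k)=\frac{t^2}2s+o(s).$$
By the G\"artner--Ellis theorem, $\Xi/(\pi k)$ satisfies the MDP with speed $s$ and rate function $x^2/2$. By \eqref{equiv} it is exponentially equivalent to the variable in the proposition; see \cite[Theorems 2.3.6 and 4.2.13]{DZ}. \qed

\section{Universal moderate deviations and the tail criterion}\label{sec:univ}

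As in \cite{BC,Aug}, we separate the large entries. Let $\bB$ be the $n\times n$ matrix obtained from $W_n$ by replacing all entries of modulus at most $n^{-\delta}$ by zero. By \eqref{trunc}, $\P(\bB=0)\to1$. The event that $\bB$ has more than $R$ nonzero rows has probability at most $(Cn^{-2\delta})^{R/2}$, so it is negligible. Given a deterministic sequence $\vartheta_n\to0$, let
$$\mathcal A=\bigl\{\bB\text{ has at most $R$ nonzero rows, and }(\mu/n)^{1/3}\Delta(\bB)\le\vartheta_nk\bigr\}.$$

\begin{lemma}\label{lem:dec}
There are random variables $Y^\pm$ such that, on $\mathcal A$,
$$Y^-+N_2(\bB)/k\le X_n\le Y^++N_{1/2}(\bB)/k .$$
For $Y=Y^\pm$ and every $x>0$, both $\P(Y\ge x\mid\bB)$ and $\P(Y\le-x\mid\bB)$ equal $\exp(-sx^2/2+o(s))$, uniformly on $\mathcal A$.
\end{lemma}

\begin{proof}
Given $\bB$, choose $R$ indices which include its nonzero rows. Condition also on the corresponding block $B$ of $W_n$. Then $W_n$ has the law of $W[B]$. The block $B$ differs from that of $\bB$ by at most $Rn^{-\delta}$ in norm, and $R^2n^{-\delta}\to0$.

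Form $B^+$ by moving the eigenvalues of $B$ in $(2/3,3/2)$ to $3/2$, and $B^-$ by moving them to $2/3$. Then $B^-\le B\le B^+$ and
$$\Delta(B^\pm)\le C\Delta(\bB)+1,\qquad N_1(B^+)\le N_{1/2}(\bB),\qquad N_1(B^-)\ge N_2(\bB).$$
Put $Y^\pm=(N_y(W[B^\pm])-\mu-N_1(B^\pm))/k$, keeping the entries outside the block. The inequalities follow from the monotonicity of eigenvalues. The tail estimates follow from Proposition \ref{prop}. They are uniform because the proposition applies to every sequence of blocks satisfying its hypotheses.
\end{proof}

\begin{lemma}\label{lem:Delta}
For all $x>0$ we have $\P(\Delta(\bB)\ge x)\le2\exp(-c\Lambda_n^*x)$.
\end{lemma}

\begin{proof}
Let $U=\sum_{a<b}\min(|\bB_{ab}|^2,1)+\sum_a\min(|\bB_{aa}|,1)$. Deleting an entry of modulus larger than $1$, together with its mirror image, is a perturbation of rank at most $2$. It changes $\Delta$ by at most $C$, since both functions in the definition of $\Delta$ have bounded variation. The matrix $\bB'$ which remains after all such deletions satisfies $\Delta(\bB')\le|\Tr\bB'|+2\|\bB'\|_2^2$. Hence $\Delta(\bB)\le CU$.

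Let $\Upsilon$ be one of the independent summands of $U$. By H\"older's inequality and \eqref{trunc},
$$\E\bigl[e^{\delta\Lambda_n^*\Upsilon/2};\Upsilon>0\bigr]\le2^{\delta/2}\bigl(Cn^{-2-2\delta}\bigr)^{1-\delta/2}=o(n^{-2}).$$
So $\E e^{\delta\Lambda_n^*U/2}\le2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(c) Choose $\vartheta_n\to0$ with $\vartheta_n\Lambda_n^*\gg(\mu/n)^{1/3}\theta$. By Lemma \ref{lem:Delta}, $\mathcal A^c$ is negligible. We have $X_n\ge Y^-$ on $\mathcal A$ and $X_n\le Y^+$ on $\{\bB=0\}$. So Lemma \ref{lem:dec} gives the lower tail.

(a) Choose $\vartheta_n\to0$ with $\vartheta_n\Lambda_n^*\gg\theta$. Outside a negligible event, $\mathcal A$ holds and $N_{1/2}(\bB)\le4\Delta(\bB)\le4\vartheta_nk$. Then $Y^-\le X_n\le Y^++4\vartheta_n$, and \eqref{tails} follows.

(b) We work along a subsequence on which $\Lambda:=\Lambda_n\le C_0\theta$. By the definition of $\Lambda$,
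$$\int_0^1\Lambda e^{\Lambda t}\,\P(|Z|^2\ge nt)\,dt=1 .$$
The interval $[0,1/(4\Lambda)]$ contributes less than $1/2$. Hence there is $t\in[1/(4\Lambda),1]$ with
$$\P(|Z|^2\ge nt)\ge\tfrac12e^{-2\Lambda t}\ge e^{-5\Lambda t}.$$
Since $\Lambda\le k$, we have $t>n^{-2\delta}$. Then \eqref{trunc} forces $5\Lambda t\ge2\log n$.

Let $j=\lceil(x+1)k\rceil$. On the index set fix $j$ disjoint stars, each with $\lceil4/t\rceil\le5/t$ edges. They occupy at most $6j/t\le15j\Lambda/\log n\le R$ indices. Consider the event that the entries of $W_n$ on these edges have modulus at least $\sqrt t$, and that $\bB$ has no other nonzero entries. Its probability is at least $\frac12e^{-25\Lambda j}$.

On this event each star contributes exactly two nonzero eigenvalues to $\bB$. They are opposite and have modulus at least $2$. So $N_2(\bB)=j$ and $\Delta(\bB)=2j$, and $\mathcal A$ holds with $\vartheta_n=(\mu/n)^{1/6}$. By Lemma \ref{lem:dec}, $X_n\ge x+1+Y^-$ there, and $\P(Y^-\ge-1\mid\bB)\to1$. Consequently
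$$\P(X_n\ge x)\ge\tfrac14\exp\bigl(-25C_0\theta\lceil(x+1)k\rceil\bigr).$$
This is the stated bound. For large $x$ it contradicts the rate function $x^2/2$.
\end{proof}

\section{Heavy-tailed random matrix ensembles}\label{sec:heavy}

For slowly varying $\psi$ the cost of the term $N_{1/2}(\bB)$ in Lemma \ref{lem:dec} can be found exactly.

\begin{proof}[Proof of Theorem \ref{thm:trans}]
By \eqref{model}, $\psi(\sqrt n)\ge\frac p2\log n-C$. Hence $c\log n\le\Psi_n\asymp\psi(\sqrt n)=n^{o(1)}$. Potter's bound \cite[Theorem 1.5.6]{BGT} gives a constant $t_0$ such that
\begin{equation}\label{potter}
\psi(t)\ge\frac t{2\sqrt n}\,\psi(\sqrt n)\qquad\text{for }t_0\le t\le\sqrt n .
\end{equation}
By assumption, $-\log\P(|Z'|>t)\ge(1-o(1))\psi(t)$ as $t\to\infty$. So the upper bounds below apply to the diagonal entries as well.

By \eqref{potter}, the variable $\psi(\sqrt n)\min(|Z|/\sqrt n,1)$ exceeds $x\ge1$ with probability at most $e^{-x/2}$. Therefore $\Lambda_n^*\ge c\Psi_n$. The case $\tau=\infty$ now follows from Theorem \ref{thm:main}(a).

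Let $\tau<\infty$, so that $k\Psi_n=O(s)$, and take $\vartheta_n=(\mu/n)^{1/6}$. By Lemma \ref{lem:Delta},
\begin{equation}\label{Ac}
(k\Psi_n)^{-1}\log\P(\mathcal A^c)\to-\infty .
\end{equation}
We claim that, for every $v>0$,
\begin{equation}\label{jumps}
e^{-vk\Psi_n(1+o(1))}\le\P\bigl(\mathcal A,\ N_2(\bB)\ge vk\bigr)\le\P\bigl(N_{1/2}(\bB)\ge vk\bigr)\le e^{-vk\Psi_n(1-o(1))}.
\end{equation}

For the lower bound let $j=\lceil vk\rceil$. Since $j=n^{o(1)}$, there are $n^{2j(1-o(1))}$ sets of $j$ disjoint pairs of indices. For each such set, consider the event that the corresponding entries of $W_n$ exceed $2$ in modulus and that $\bB$ has no other nonzero entries. These events are disjoint and imply $\mathcal A$ and $N_2(\bB)=j$. Each has probability at least $\frac12e^{-j\psi(2\sqrt n)}$, and the lower bound follows.

For the upper bound put $f_{ab}=\min(1,8|\bB_{ab}|^2)$. An entry with $f_{ab}=1$, together with its mirror image, forms a matrix with at most one positive eigenvalue. The matrix $\bB'$ of the remaining entries satisfies $N_{1/2}(\bB')\le4\|\bB'\|_2^2$. Hence $N_{1/2}(\bB)\le\sum_{a\le b}f_{ab}$.

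Fix $\gamma\in(0,1)$ and put $\lambda=(1-\gamma)\Psi_n$. For $a<b$ and $0\le x<1$ we have $\P(f_{ab}>x)=e^{-\psi(t_x)}$, where $t_x=\max(T,\sqrt{nx/8})$. We show that, uniformly in $x$,
\begin{equation}\label{gap}
\psi(t_x)-\lambda x\ge(2+c)\log n .
\end{equation}
Let $x_0>0$ be a small constant. If $x\le x_0$, then \eqref{potter} gives $\lambda x\le6\sqrt{x_0}\,\psi(t_x)$, while $\psi(t_x)\ge(2+\delta)\log n$ by \eqref{trunc}. This gives \eqref{gap}. If $x\ge x_0$, slow variation gives $\psi(t_x)=2\log n+\Psi_n(1+o(1))$, and \eqref{gap} holds again.

It follows that $\E e^{\lambda f_{ab}}\le1+\lambda n^{-2-c}=1+o(n^{-2})$, and so $\E e^{\lambda N_{1/2}(\bB)}\le2$. Since $\gamma$ is arbitrary, \eqref{jumps} is proved.

Now fix $x>0$ and an integer $M\ge2$. By Lemma \ref{lem:dec},
$$
\P(X_n\ge x)\le\P(\mathcal A^c)+\sum_{l=0}^{M}\P\Bigl(N_{1/2}(\bB)\ge\frac{lxk}M\Bigr)\,\sup_{\mathcal A}\P\Bigl(Y^+\ge x-\frac{(l+1)x}M\Bigm|\bB\Bigr)',
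$$
where the prime means that the factor is replaced by $1$ for $l\ge M-1$. Also, for every $v\ge0$,
$$
\P(X_n\ge x)\ge\P\bigl(\mathcal A,\ N_2(\bB)\ge vk\bigr)\,\inf_{\mathcal A}\P(Y^-\ge x-v\mid\bB).
$$
We insert \eqref{Ac}, \eqref{jumps} and the tail estimates of Lemma \ref{lem:dec}, let $M\to\infty$, and optimize over $v\ne x$.

For $0<\tau<\infty$ this gives
$$-s^{-1}\log\P(X_n\ge x)\to\min_{0\le v\le x}\Bigl(\frac{(x-v)^2}2+\tau v\Bigr)=I_\tau(x).$$
The lower tail is given by Theorem \ref{thm:main}(c), because $\theta=O(\Lambda_n^*)$.

For $\tau=0$ we have $s\gg k\Psi_n$, and the same bounds give $(k\Psi_n)^{-1}\log\P(X_n\ge x)\to-x$. Moreover $\P(X_n\le-x)\le\P(\mathcal A^c)+e^{-cs}$, so $(k\Psi_n)^{-1}\log\P(X_n\le-x)\to-\infty$. In both cases we conclude by \eqref{tails}.
\end{proof}

\begin{remark}
The proofs use $p>4$ and the second condition in \eqref{adm}. We make no claim for entries with only four moments, or for larger $k$. In particular, for stretched exponential tails $\Lambda_n$ grows like a power of $n$. Corollary \ref{cor} then covers the whole range $\log a_n=o(\log\mu)$, but the rate function at the threshold is not determined here.
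\end{remark}

\end{document}
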